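# Bounds in Nearly Linear Time on Singularly Perturbed Linear-Quadratic Control of Undirected Switching Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the value $V$ of a finite-horizon linear-quadratic control problem over an undirected consensus network with $n$ nodes and $m$ links. Each link is active on its own prescribed time interval and has any weight up to $1/\epsilon$. The cost and input matrices are bounded and sparse, and the control may be box constrained. For every $\epsilon$ and $\delta$, a randomised algorithm returns numbers that, with high probability, satisfy $\chi_l\le V\le\chi_u$ and $\chi_u-\chi_l\le\delta|z_0|^2$, where $z_0$ is the initial state. Its operation count is $m+n$ times a polynomial in $1/\delta$ and $\log((m+n)/\epsilon)$. No cluster structure, connectivity or dwell time is required. The main step is a method of the same cost for carrying a state through the entire switching schedule, whereas restarting a fast solver at every switch has quadratic cost. We also show that polylogarithmic dependence on $1/\delta$ would give a nearly linear algorithm for counting triangles.

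## I. Introduction

Singularly perturbed optimal control problems over networks are expensive for two reasons. Strong links make the dynamics stiff, and the number of nodes is large. The classical remedy replaces each tightly connected cluster by one slow variable [4], [5] and corrects the reduced problem by an expansion in a small parameter $\epsilon$ [3].

Howe and Parpas [1], [2] observed that the physical value of $\epsilon$ may be too large for this approximation. Using duality, they constructed in [1] bounds on the optimal value that are valid for every $\epsilon$ and have a gap of order $\epsilon^{N+1}$ as $\epsilon\to0$. Two of their three examples are consensus networks. Their theorem does not give a prescribed gap at a fixed $\epsilon$, its constants depend on the dimension, and evaluating the bounds requires integrating the full stiff, time-varying system. In this paper we obtain, for undirected networks and with high probability,

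$$\chi_l\le V\le\chi_u,\qquad \chi_u-\chi_l\le\delta|z_0|^2 \tag{1}$$

for any prescribed $\delta$. The cost is nearly linear in the length of the input, polylogarithmic in $1/\epsilon$ and polynomial in $1/\delta$.

Much is known when the network does not change. Clustering-based designs are developed in [6], and sparse models with performance guarantees in [7]. For a fixed Laplacian $L$, Orecchia, Sachdeva and Vishnoi [8] approximate $e^{-tL}x$ in nearly linear time with polylogarithmic dependence on $t\|L\|$.

Time dependence is the obstacle. If $m$ links switch at different instants, there may be $2m+1$ intervals of constant topology. Any method that updates the full state on each of them needs order $mn$ operations, which is quadratic for a sparse network. One switch can affect every node before the next occurs, so it is not enough to update its neighbours. Explicit time stepping and direct simulation of random walks have worst-case cost proportional to $1/\epsilon$. To our knowledge, no nearly linear algorithm with polylogarithmic dependence on the stiffness was known, even without control and at constant accuracy.

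We bisect time and, in each interval, retain only the nodes whose links change. This strategy goes back to Eppstein [9], and has been combined with approximate Schur complements to compute effective resistances [10], [11]. Those quantities depend on one snapshot of the network. Here the eliminated nodes have memory, and errors are passed through order $m$ successive intervals.

We charge each error to the energy dissipated in its interval, as in singular value approximation [12]. The principal new device is a hierarchy of randomly placed pauses in the switching schedule. The pauses barely affect a given trajectory, but they force every trajectory to dissipate enough energy to pay for the errors. We also adapt the elimination procedure of Kyng and Sachdeva [13], the rational approximation method of Newman [14], and random sampling of irregular coefficients in time [15]. The reduction from triangle counting follows an idea of Musco *et al.* [16].

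Section II formulates the primal and dual problems, and Section III states the main theorems. Section IV constructs the approximate propagator, and Section V proves the two algorithmic theorems. Section VI constructs the reduced networks used in those proofs. Section VII gives the example that proves the third theorem.

## II. Formulation of the Primal and Dual Problems

A *link* $e$ consists of two distinct nodes, a weight $w_e$ and an activity interval $[s_e,t_e]\subset[0,1]$. A pair of nodes may be joined by many links. Let $\beta_e\in\mathbb R^n$ be the difference of the unit vectors of the two nodes, and put

$$L(t)=\sum_{e:\ t\in[s_e,t_e]}w_e\beta_e\beta_e^T .$$

The primal problem is

$$\begin{cases}\underset{u}{\text{minimise}}& J_{\mathbf P}(u)=\frac12\displaystyle\int_0^1\big(z^TQz+|u|^2\big)\,dt+\frac12z(1)^T\pi z(1),\\[1mm] \text{subject to}&\dot z=-L(t)z+b(t)u,\quad z(0)=z_0,\quad u(t)\in U.\end{cases}\tag{P}$$

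We denote its value by $V$ and make the following assumptions.

- (a) There are $m\ge1$ links, given in advance, and $0<w_e\le1/\epsilon$ with $0<\epsilon\le1$.
- (b) $Q(t)$ and $b(t)$ are Borel measurable, $Q(t)$ and $\pi$ are symmetric positive semi-definite, and $\|Q(t)\|,\|b(t)\|,\|\pi\|\le\kappa$ for a given $\kappa\ge2$.
- (c) $U\subset\mathbb R^k$ is a product of closed, possibly unbounded, intervals containing $0$.
- (d) For a number $M\ge m+n+k$, multiplication of a vector by $Q(t)$, $b(t)$, $b(t)^T$ or $\pi$ costs $O(M)$ operations at any given $t$.

We count real arithmetic operations, comparisons, evaluations of elementary functions and draws of uniform random numbers. Vector norms are Euclidean, matrix norms are spectral, and $\preceq$ is the semi-definite order.

The usual clustered model is $L=\epsilon^{-1}L_{\rm int}+L_{\rm ext}$, with cluster means as slow variables. Assumption (a) also permits any number of time scales, and clusters that split or merge. The bound on $b$ refers to the node coordinates, so the actuators are not scaled by $1/\epsilon$.

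Let $\Phi(t,s)$ be the propagator of $\dot x=-L(t)x$. Since $\frac d{dt}|x|^2=-2x^TLx$,

$$\|\Phi(t,s)\|\le1\quad(s\le t),\qquad \int_0^1x^TLx\,dt\le\tfrac12|x(0)|^2. \tag{2}$$

It is convenient to formulate duality for any probability measure $\nu$ on $(0,1)$ in place of $dt$. For a control $u$ and a dual variable $y:[0,1]\to\mathbb R^n$, define

$$\begin{aligned}z(t)&=\Phi(t,0)z_0+\int_{s<t}\Phi(t,s)\,bu\,d\nu(s),\\ \gamma(t)&=\Phi(1,t)^T\pi y(1)+\int_{s>t}\Phi(s,t)^TQy\,d\nu(s).\end{aligned}\tag{3}$$

Let $J^\nu_{\mathbf P}$ be $J_{\mathbf P}$ with this state and this measure, and put $\psi(v)=\min_{u\in U}(\frac12|u|^2+v^Tu)$. The dual problem, a form of those in [1], [2], is

$$\underset{y}{\text{maximise}}\quad J^\nu_{\mathbf D}(y)=\gamma(0)^Tz_0-\tfrac12y(1)^T\pi y(1)+\int\big(\psi(b^T\gamma)-\tfrac12y^TQy\big)\,d\nu. \tag{D}$$

Fubini's theorem gives

$$y(1)^T\pi z(1)+\int y^TQz\,d\nu=\gamma(0)^Tz_0+\int\gamma^Tbu\,d\nu .$$

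Combining this with $\frac12z^TQz\ge y^TQz-\frac12y^TQy$, and the same inequality for $\pi$, yields

$$J^\nu_{\mathbf D}(y)\le J^\nu_{\mathbf P}(u)\quad\text{for every feasible }u. \tag{4}$$

*Remark 1.* The functional $J^\nu_{\mathbf P}$ is 1-strongly convex on $L^2(\nu)$. Its gradient is $u+b^T\gamma$, with $y=z$ in (3), and is $(1+2\kappa^3)$-Lipschitz. Thus $\mathbf P$ has a unique minimiser, which we represent by $u^*(t)=\operatorname{proj}_U(-b(t)^T\gamma^*(t))$. For Lebesgue measure, equality holds in (4) at $u=u^*$, $y=z^*$. Comparison with $u=0$ gives $\int|u^*|^2dt\le2\kappa|z_0|^2$. By (2) and (3), the functions $z^*,\gamma^*,u^*$ are therefore bounded by $\kappa^{O(1)}|z_0|$.

## III. Main Results

The first theorem concerns propagation of the state, and the second gives the bounds (1). The third concerns the dependence on the accuracy. Throughout, $0<\delta,\alpha\le\frac12$, and all exponents $O(1)$ are absolute constants.

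**Theorem III.1.** *Assume (a) and let $M\ge m+n$. Given $x_0\in\mathbb R^n$, a randomised algorithm returns $\tilde x$ such that*

$$|\tilde x-\Phi(1,0)x_0|\le\delta|x_0|$$

*with probability at least $1-\alpha$. It uses at most $M\big(\delta^{-1}\log\frac{M}{\epsilon\alpha}\big)^{O(1)}$ operations.*

**Theorem III.2.** *Assume (a)–(d) and fix $\bar t\in[0,1]$. A randomised algorithm using at most $M\big(\kappa\delta^{-1}\log\frac{M}{\epsilon\alpha}\big)^{O(1)}$ operations returns, with probability at least $1-\alpha$,*

1. *numbers $\chi_l,\chi_u$ satisfying (1), and*
2. *the optimal state $z^*(\bar t)$ and control $u^*(\bar t)$, each to within $\delta|z_0|$.*

**Theorem III.3.** *From a simple graph with $m$ edges, one can build in $O(m)$ operations an instance of $\mathbf P$ with $M=O(m)$, $\kappa=2$ and $\epsilon=m^{-13}$. For large $m$, any bounds (1) with $\delta=m^{-25}$ then determine the number of triangles in $O(m)$ further operations.*

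Consequently, if $\delta^{-1}$ could be replaced by $\log\delta^{-1}$ in Theorem III.2, triangles could be counted in nearly linear time. We know of no such algorithm; the classical bound is $O(m^{1.41})$ [17].

*Remark 2.* Theorems III.1 and III.2 extend to piecewise monotone weights $w_e(t)\in[0,1/\epsilon]$ whose level-crossing times are available, with $m$ counting the monotone pieces. Round each weight down to $\{0\}\cup\{(\delta/m)(1+\delta)^i:i\ge0\}$. Each piece becomes $O(\delta^{-1}\log\frac m{\epsilon\delta})$ links. The rounded Laplacian satisfies $L-\tilde L=X+Y$ with $0\preceq X\preceq\delta\tilde L$ and $\|Y\|\le2\delta$. The difference $v$ between the rounded solution and the true solution $x$ obeys

$$\tfrac d{dt}|v|^2\le\tfrac12\delta^2x^TLx+4\delta|v||x| .$$

By (2), the propagator changes by $O(\delta)$. The proof of Theorem III.2 uses only (2) and Theorem III.1.

## IV. Construction of the Approximate Propagator

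Set

$$\Gamma=\frac M{\epsilon\delta},\qquad d=\Big\lceil\log_2\frac{6400m}{\epsilon\delta^2}\Big\rceil,\qquad\theta=\frac{\delta^2}{400d}.$$

The letter $C$ denotes absolute constants, and $\mathfrak p$ denotes quantities bounded by a fixed power of $\delta^{-1}\log\Gamma$. Both may change from line to line.

### A. Random pauses

Draw $\xi$ uniformly from $[0,1]$, set $L(t)=0$ outside $[0,1]$, and bisect $[-\xi,2-\xi]$ down to depth $d$. Call the resulting closed intervals *cells*. Store each link at the maximal cells contained in its activity interval. For a cell $W$, let $E_W$ be the Laplacian of the links stored at $W$, and put

$$A_W=I+\sum_{W'\supsetneq W}E_{W'},\qquad L_W=A_W+E_W .$$

The added identity matrix only multiplies solutions by a known scalar.

Let $m_W$ count the links stored at or below $W$, and let $T_W$ be the set of their end nodes. For the root, take all nodes. Call $W$ *live* if $m_W>0$ or $W$ is the root. At each depth, a link is stored at no more than two cells and strictly below no more than two others. Hence

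$$\sum_W\big(m_W+|T_W|\big)=O(dM). \tag{5}$$

We now stretch each cell into a *window*, denoted by the same letter. A cell of depth $d$ keeps its length $\ell_d=2^{1-d}$. A cell of depth $j<d$, with children $W_1,W_2$, becomes a window of length $\ell_j$ of the form

$$\text{pause},\quad W_1,\quad\text{pause},\quad W_2,\quad\text{pause},$$

where each pause has length $\theta\ell_j$. Thus $\ell_j=2\ell_{j+1}/(1-3\theta)$ and $2^{1-j}\le\ell_j\le2^{2-j}$.

For $s\in[0,\ell_0]$, let $\Lambda(s)=L_W$, where $W$ is the smallest window containing $s$. Let $\Psi$ be the propagator of $\dot z=-\Lambda z$ over $[0,\ell_0]$.

**Lemma IV.1.** *For every fixed $x_0$, $\ \mathbb E|e^{\ell_0}\Psi x_0-\Phi(1,0)x_0|^2\le\delta^2|x_0|^2/100$.*

*Proof.* Let $\tau(s)$ be the original time. It advances at unit speed in windows of depth $d$ and is constant in pauses. Let $x(t)=\Phi(t,0)x_0$, extended by constants, and let $\dot z=-\Lambda z$, $z(0)=x_0$. Put $v(s)=e^sz(s)-x(\tau(s))$ and $K=\Lambda-I$. Then $0\preceq K(s)\preceq L(\tau(s))$ and $|v|\le2|x_0|$.

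In a pause,

$$\tfrac d{ds}|v|^2=-2v^TK\big(v+x(\tau)\big)\le\tfrac12x(\tau)^TL(\tau)x(\tau).$$

For pauses of depth $j$, the values of $\tau$ lie on the uniformly shifted grid $-\xi+2^{-j}\mathbb Z$, and each occurs at most twice. By (2), the expected sum of $x^TLx$ over this grid is at most $2^{j-1}|x_0|^2$. These pauses therefore contribute at most $2\theta|x_0|^2$ in expectation.

In windows of depth $d$, we have $\frac d{ds}|v|^2\le4\|L(\tau)-K\||x_0|^2$. Each link is missing from $K$ for at most $2\ell_d$ units of its activity, and its Laplacian has norm at most $2/\epsilon$. These windows contribute at most $32m2^{-d}\epsilon^{-1}|x_0|^2$. Summing both contributions proves the lemma. ∎

### B. Response of a window

Fix a window $W$. Rescale it to $[0,1]$, multiplying $\Lambda$, $A=A_W$, $E=E_W$ and $L=L_W$ by its length. In statements about a window, $L$ means this constant matrix. We have

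$$\Gamma^{-O(1)}I\preceq A\preceq L\preceq\Lambda(s)\preceq\Gamma^{O(1)}I. \tag{6}$$

For $p\in H^1(W;\mathbb R^n)$, define $r$, $z$ and the *response* $\mathcal T_Wp$ by

$$r=\dot p+Ap,\qquad\dot z+\Lambda z=r,\quad z(0)=p(0),\qquad\mathcal T_Wp=(\Lambda-A)z. \tag{7}$$

One may regard $p$ as the motion without the links stored at or below $W$, and $\mathcal T_Wp$ as the current drawn by those links.

With $\partial=d/ds$ and zero initial data for inverses,

$$\mathcal T_W=(\Lambda-A)-(\Lambda-A)(\partial+\Lambda)^{-1}(\Lambda-A).$$

Thus $\mathcal T_W$ has norm at most $\Gamma^{O(1)}$ on $L^2$, reads and writes only the coordinates in $T_W$, and vanishes if $W$ is not live. Its adjoint is the response of the time-reversed window. The pairing $\langle q,\mathcal T_Wp\rangle=\int q^T\mathcal T_Wp$ is unchanged by rescaling time.

Let $G=(\partial+L)^{-1}$. The response satisfies

$$\begin{aligned}f_0&=Ep,\\ p_1&=p-Gf_0,& f_1&=\mathcal T_{W_1}p_1,\\ p_2&=p-G(f_0+f_1),& f_2&=\mathcal T_{W_2}p_2,\\ p_0&=p-G(f_0+f_1+f_2),&\mathcal T_Wp&=Ep_0+f_1+f_2.\end{aligned}\tag{8}$$

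Here $f_1,f_2$ are extended by zero, and are omitted at depth $d$. To verify (8), put $f_i=\mathbf 1_{W_i}(\Lambda-L)z$ for $i=1,2$. Then (7) gives $z=p_0$. On $W_i$ we have $\dot p_i+Lp_i=r$, and $p_i=z$ up to the start of $W_i$. Hence $f_i=\mathcal T_{W_i}p_i$.

### C. The algorithm

A *polynomial signal* on a window of depth $j$ is a vector polynomial of degree at most $D_j=(j+1)D_0$. Here $D_0=\lceil c\,\theta^{-1}\log\Gamma\rceil$, and $c$ is a large absolute constant.

Let $\Pi_0,\Pi_1,\Pi_2$ be the $L^2$ projections onto polynomial signals on $W,W_1,W_2$. Put $G_{il}=\Pi_iG\Pi_l$ for the pairs

$$(i,l)\in\mathcal S=\{(1,0),(2,0),(2,1),(0,0),(0,1),(0,2)\}.$$

For a polynomial signal $p$, the projected form of (8) is

$$f_0=Ep,\qquad p_i=p-\sum_{l:(i,l)\in\mathcal S}G_{il}f_l,\qquad f_i=\Pi_i\mathcal T_{W_i}p_i\ \ (i=1,2). \tag{9}$$

It is evaluated in the order $i=1,2,0$ and has output $Ep_0+\Pi_0(f_1+f_2)$.

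An error is *negligible* if it is at most $\Gamma^{-c'}$ times the $L^2$ norm of the input, where any prescribed constant $c'$ can be attained by increasing constants such as $c$. All norms used below are equivalent on polynomial signals up to factors $\Gamma^{O(1)}$, by (6) and Markov's inequality for polynomials.

**Lemma IV.2.** *Up to negligible errors, the currents in (9) are the projections $\Pi_lf_l$ of those in (8), and the output is $\Pi_0\mathcal T_Wp$. For $i=1,2$, the two versions of $p_i$ differ negligibly in $H^1(W_i)$.*

*Proof.* We use two classical facts about the Bernstein ellipse of parameter $\varrho>1$ of an interval [18]. A polynomial of degree $D$ grows by at most $\varrho^D$ from the interval to the ellipse. A function holomorphic and bounded by $1$ in the ellipse has Chebyshev coefficients bounded by $2\varrho^{-D}$ in degree $D$.

Take $\varrho=1+\theta$. The ellipse of $W_i$ lies in that of $W$ and, because of the first pause, in $\operatorname{Re}s>0$. Integrate along the segment from $0$ to $s$ and use $\|e^{-sL}\|\le1$ for $\operatorname{Re}s\ge0$. This bounds $G\Pi_0f$ on the ellipse of $W_i$ by $\mathfrak p\varrho^{D_j}\|f\|_{L^2}$. Its projection error in $H^1(W_i)$ is therefore at most $\mathfrak p\varrho^{-D_0}\|f\|_{L^2}$.

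The middle pause gives the same conclusion for $G\mathbf 1_{W_1}f$ on $W_2$. Reversing time and taking adjoints shows that $\Pi_0G(\mathbf 1_{W_l}-\Pi_l)$, $l=1,2$, and $\Pi_2G(\mathbf 1_{W_1}-\Pi_1)$ are negligible. Finally, $\Pi_0\mathbf 1_{W_l}=\Pi_0\Pi_l$. Substitution in (8), whose operators have norms $\Gamma^{O(1)}$, proves the lemma. ∎

The matrices in $G_{il}$ are dense. To measure their approximations, put $R=(I+L)^{-1}$ and

$$|v|_*^2=|A^{1/2}Rv|^2+|L^{1/2}R^{3/2}v|^2,\qquad\|f\|_*^2=\int|f|_*^2\,ds. \tag{10}$$

Since $A\preceq L$,

$$|v|_*^2\le2|L^{1/2}Rv|^2\le2|R^{1/2}v|^2. \tag{11}$$

**Lemma IV.3.** *Let $\Gamma^{-O(1)}\le\eta\le1$. In $M(\mathfrak p/\eta)^{O(1)}$ expected operations one can prepare linear maps $\tilde G_{il}$ for all live windows such that, with probability at least $0.99$,*

$$|\langle g,(\tilde G_{il}-G_{il})f\rangle|\le\eta\|g\|_*\|f\|_* \tag{12}$$

*for all these windows and all polynomial signals. Applying the $T_W\times T_W$ block of $\tilde G_{il}$ costs $(m_W+|T_W|)(\mathfrak p/\eta)^{O(1)}$ expected operations.*

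The proof is in Section VI.

Define $\tilde{\mathcal T}_W$ recursively by (9), with $G_{il}$ replaced by $\tilde G_{il}$ and $\Pi_i\mathcal T_{W_i}$ by $\tilde{\mathcal T}_{W_i}$. Set it to zero for windows that are not live. Only the coordinates in $T_W$ are computed, and each live window is visited once. By (5), the total expected cost is $M(\mathfrak p/\eta)^{O(1)}$.

## V. Proofs of Main Theorems

### A. Energy estimates

We continue in a rescaled window $W$ of depth $j$, and write $\|v\|_\pm=\|R^{\mp1/2}v\|_{L^2}$.

Suppose $\dot y+\Lambda'(s)y=r$ on an interval of length at most one starting at $s_0$, where $\Lambda'\succeq K\succeq0$. The inequality $2y^Tr\le y^T(I+K)y+r^T(I+K)^{-1}r$ and Gronwall's lemma give

$$\sup|y|^2+\int y^T\Lambda'y\le C\Big(|y(s_0)|^2+\int r^T(I+K)^{-1}r\Big). \tag{13}$$

If $\dot y+Ly=r$ on $[s_0,1]$ and $0\le s_0\le1-\theta$, then for an absolute constant $C_0\ge1$,

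$$\sup_{[s_0,1]}|(LR)^{1/2}y|^2+\int_{s_0}^1y^TLy\le\frac{C_0}\theta\Big(\int_{s_0}^{s_0+\theta}y^TLy+\|r\|_-^2\Big). \tag{14}$$

For $r=0$, this follows by diagonalising $L$ and using

$$\frac\theta C\,\frac\lambda{1+\lambda}\le1-e^{-2\theta\lambda},\qquad1-e^{-2\lambda}\le\frac{C\lambda}{1+\lambda}.$$

In general, subtract the solution with zero initial value and estimate it by (13).

With $r$ and $z$ from (7), define the norm

$$\mathcal N_W(p)^2=\int_0^1z^T\Lambda z+\frac\theta{2C_0}\int_0^1p^TAp+(d+1-j)\int_0^1r^T(I+A)^{-1}r. \tag{15}$$

Let $\mathcal N'_W$ be the same norm for the time-reversed window. In time units in which the window has length $\ell$, the only change to (15) is that $I+A$ becomes $\ell^{-1}I+A$.

**Lemma V.1.** *The quantities in (8) satisfy the following estimates, as do their time-reversed counterparts.*

*(a)* $\mathcal N_{W_1}(p_1)^2+\mathcal N_{W_2}(p_2)^2\le\mathcal N_W(p)^2$.

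*(b)* $\|\Pi_lf_l\|_*\le\mathfrak p\,\mathcal N_W(p)$ *for $l=0,1,2$.*

*(c) We have $\|Gf\|_+\le C\|f\|_-$. For every polynomial signal $v$ on $W_i$,*

$$\mathcal N_{W_i}(v)+\|\Pi_i\mathcal T_{W_i}v\|_-\le\mathfrak p\|v\|_+ .$$

The constant in (a) is exactly one. This prevents exponential loss in the depth of the recursion.

*Proof.* (a) On $W_i$, the signal $p_i$ generates the same $r$ and $z$ as $p$. The first terms of the children's norms therefore sum to the first term of (15), less the dissipation in the pauses. Their third terms sum to at most $(d-j)\int r^T(I+A)^{-1}r$.

From the start of the pause preceding $W_i$ onwards, $p_i$ solves $\dot p_i+Lp_i=r$. On that pause it equals $z$. By (14), the children's second terms satisfy

$$\frac\theta{2C_0}\sum_{i=1}^2\int_{W_i}p_i^TLp_i\le\frac12\int_{\rm pauses}z^TLz+\int_0^1r^T(I+A)^{-1}r .$$

Adding the three estimates proves (a).

(b) Normalise $\mathcal N_W(p)=1$. First take $l\in\{1,2\}$, and let $s_l$ be the right end of $W_l$. On $W_l$ we have $f_l=(\partial+L)w$, where $w=p_l-z$ vanishes initially. Apply (14) to $p_l$, and to the solution of $\dot y+Ly=r$ that agrees with $z$ on the pause following $W_l$. Together with $L\preceq\Lambda$, this gives

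$$|(LR)^{1/2}w(s_l)|^2+\int_{W_l}w^TLw\le\mathfrak p .$$

For each orthonormal Legendre polynomial $\varphi$ on $W_l$ of degree at most $D_{j+1}$,

$$\int\varphi f_l=\varphi(s_l)w(s_l)-\int\dot\varphi w+L\int\varphi w .$$

Both $|\varphi|$ and $|\dot\varphi|$ are at most $\mathfrak p$. After multiplication by $L^{1/2}R$, each term has norm at most $\mathfrak p$. Summing over $\varphi$ and using (11) proves the claim for $l=1,2$.

For $l=0$, write $f_0=(L-A)p$, so that $Rf_0=p-Rp-RAp$. Since $\|R^{1/2}A^{1/2}\|\le1$,

$$|A^{1/2}Rf_0|\le2|A^{1/2}p|+|(LR)^{1/2}p|,\qquad|L^{1/2}R^{3/2}f_0|\le|A^{1/2}p|+|(LR)^{1/2}p|.$$

The integral of $|A^{1/2}p|^2$ is bounded by (15). On $[0,\theta]$ we have $\Lambda=L$, also at depth $d$. Thus (14), applied to $p-Gf_0$, gives $|(LR)^{1/2}p(0)|\le\mathfrak p$.

It remains to show $|p(s)-p(0)|\le\mathfrak p$. Write $p(s)=e^{-sA}p(0)+y(s)$. By (13) and (15), $\sup|y|^2+\int y^TAy\le C$. Moreover,

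$$|(I-e^{-sA})p(0)|^2\le p(0)^T(I-e^{-2A})p(0)=2\int_0^1|A^{1/2}(p-y)|^2\le\mathfrak p .$$

This proves (b).

(c) The bound on $G$ follows from (13). The window $W_i$ has length at least $1/3$, so polynomial inverse inequalities give $\sup|v|+\|\dot v\|_{L^2}\le\mathfrak p\|v\|_{L^2}$. Hence $\|\dot v+Lv\|_-\le\mathfrak p\|v\|_+$.

Let $z_v$ be the solution (7) for $v$ on $W_i$. Then (13) bounds $\sup|z_v|^2+\int z_v^T\Lambda z_v$ by $\mathfrak p\|v\|_+^2$, which gives the estimate for $\mathcal N_{W_i}(v)$. Finally, $\mathcal T_{W_i}v=(\partial+L)(v-z_v)$. Pairing with a polynomial signal $v'$ and integrating by parts gives a bound $\mathfrak p\|v'\|_+\|v\|_+$. ∎

### B. Proof of Theorem III.1

Assume (12). Let $\varepsilon_j$ be the least constant such that

$$|\langle q,(\tilde{\mathcal T}_W-\mathcal T_W)p\rangle|\le\varepsilon_j\,\mathcal N'_W(q)\,\mathcal N_W(p) \tag{16}$$

for all windows of depth $j$ and all polynomial signals. Put $\varepsilon_{d+1}=0$. We show that, whenever $\varepsilon_{j+1}\le1$,

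$$\varepsilon_j\le\varepsilon_{j+1}\big(1+\mathfrak p(\varepsilon_{j+1}+\eta)\big)+\mathfrak p\eta, \tag{17}$$

with $\mathfrak p$ independent of $j$ and $\eta$.

Normalise $\mathcal N_W(p)=\mathcal N'_W(q)=1$. Let $p_i,f_i$ be the quantities in (9), and let $\tilde p_i,\tilde f_i$ be those of the algorithm, extended to all coordinates through $\tilde G_{il}$. Write $\mathcal T_i=\Pi_i\mathcal T_{W_i}\Pi_i$ and $\tilde{\mathcal T}_i=\tilde{\mathcal T}_{W_i}$. By Lemma IV.2, the estimates of Lemma V.1 apply up to negligible errors, which we absorb in $\eta$.

By (11), (12), (16) and Lemma V.1(c),

$$\|(\tilde G_{il}-G_{il})f\|_+\le\sqrt2\,\eta\|f\|_*,\qquad\|(\tilde{\mathcal T}_i-\mathcal T_i)v\|_-\le\mathfrak p\,\varepsilon_{j+1}\mathcal N_{W_i}(v).$$

We have $\tilde f_0=f_0$. Apply these bounds and Lemma V.1 successively to $\tilde p_1,\tilde f_1,\tilde p_2,\tilde f_2$. This gives

$$\|\tilde p_i-p_i\|_++\|\tilde f_i-f_i\|_-\le\mathfrak p(\varepsilon_{j+1}+\eta),\qquad i=1,2.$$

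Consequently,

$$\|\tilde f_l\|_*\le\mathfrak p,\qquad\Big(\sum_{i=1}^2\mathcal N_{W_i}(\tilde p_i)^2\Big)^{1/2}\le1+\mathfrak p(\varepsilon_{j+1}+\eta). \tag{18}$$

Now run (9) backwards in time with input $q$:

$$\begin{aligned}g_0&=Eq,\\ q_2&=q-G_{02}^*g_0,&g_2&=\mathcal T_2^*q_2,\\ q_1&=q-G_{01}^*g_0-G_{21}^*g_2,&g_1&=\mathcal T_1^*q_1 .\end{aligned}$$

The time-reversed Lemma V.1 gives $\|g_i\|_*\le\mathfrak p$ and $\sum_i\mathcal N'_{W_i}(q_i)^2\le1+\eta$.

Subtract (9) from its approximate version, pair the output with $q$, and substitute in reverse order. Up to a negligible term,

$$\langle q,(\tilde{\mathcal T}_W-\mathcal T_W)p\rangle=\sum_{i=1}^2\langle q_i,(\tilde{\mathcal T}_i-\mathcal T_i)\tilde p_i\rangle-\sum_{(i,l)\in\mathcal S}\langle g_i,(\tilde G_{il}-G_{il})\tilde f_l\rangle .$$

Bound the first sum by (16), (18) and the Cauchy–Schwarz inequality, and the second by (12). This proves (17).

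Fix $\mathfrak p\ge1$ in (17) and take

$$\eta=\frac{\delta}{1000(d+1)^2\mathfrak p^2}.$$

If $\varepsilon_{j+1}\le2(d+1)\mathfrak p\eta$, the quadratic terms in (17) sum to at most $\mathfrak p\eta$. Induction gives $\varepsilon_j\le2(d+1-j)\mathfrak p\eta$, so $\varepsilon_0\le\delta/500$.

At the root, in unscaled time, take $p(s)=e^{-s}x_0$. Then (7) gives

$$e^{\ell_0}\Psi x_0=x_0-\int_0^{\ell_0}e^s(\mathcal Tp)(s)\,ds .$$

The algorithm returns this expression with $\mathcal Tp$ replaced by $\tilde{\mathcal T}\Pi_0p$.

For a unit vector $v$, put $q(s)=e^sv$. The forward residual of $p$ and the backward residual of $q$ vanish. Hence $\mathcal N(p)\le|x_0|$ and $\mathcal N'(q)\le e^{\ell_0}\le e^4$. Both signals differ negligibly in $H^1$ from their projections. By (16), the returned vector is within $\delta|x_0|/2$ of $e^{\ell_0}\Psi x_0$.

By Lemma IV.1, the remaining error exceeds $\delta|x_0|/2$ with probability at most $0.04$. Abort a run if it exceeds twenty times the bound on its expected cost. A run then succeeds with probability at least $0.9$.

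Make $O(\log(1/\alpha))$ independent runs with accuracy $\delta/3$. Return an output that lies within $2\delta|x_0|/3$ of the outputs of more than half the runs. With probability at least $1-\alpha$, more than half succeed, so such an output exists and has error at most $\delta|x_0|$. ∎

### C. Proof of Theorem III.2

The case $z_0=0$ is immediate. Otherwise rescale $z$, $u$ and $U$ so that $|z_0|=1$. Let $\nu$ be the empirical measure of $N$ independent uniform times $t_1,\dots,t_N$. Let $\hat z,\hat\gamma$ be given by (3) with $u=u^*$ and $y=z^*$.

For fixed $t$, the integrals in (3) are averages of independent vectors bounded by $\kappa^{O(1)}$. Therefore

$$\mathbb E|\hat z(t)-z^*(t)|^2+\mathbb E|\hat\gamma(t)-\gamma^*(t)|^2\le\kappa^{O(1)}/N. \tag{19}$$

The same holds at $t=t_i$: condition on $t_i$, and note that omitting the $i$th summand adds a bias of at most $\kappa^{O(1)}/N$. Using $|\nabla\psi(v)|\le|v|$, Remark 1 and the scalar variance bound, we obtain

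$$\mathbb E|J^\nu_{\mathbf P}(u^*)-V|+\mathbb E|J^\nu_{\mathbf D}(z^*)-V|\le\kappa^{O(1)}N^{-1/2}. \tag{20}$$

Given $\delta_1\in(0,1)$, choose $N=(\kappa/\delta_1)^{O(1)}$. With probability at least $0.95$, both errors in (20) are at most $\delta_1$, as are the errors in (19) at $\bar t$, at $1$ and in $L^2(\nu)$. Let $u^\nu$ minimise $J^\nu_{\mathbf P}$, with value $V^\nu$. Weak duality (4) gives

$$V-\delta_1\le J^\nu_{\mathbf D}(z^*)\le V^\nu\le J^\nu_{\mathbf P}(u^*)\le V+\delta_1 .$$

Strong convexity then gives $\|u^\nu-u^*\|_{L^2(\nu)}^2\le4\delta_1$. By (3), the state and costate of $u^\nu$ at $\bar t$ are within $\kappa^{O(1)}\sqrt{\delta_1}$ of $z^*(\bar t)$ and $\gamma^*(\bar t)$. Projection onto $U$ is non-expansive, so the formula in Remark 1 also approximates $u^*(\bar t)$.

To compute $u^\nu$, start from zero and use projected gradient steps of size $(1+2\kappa^3)^{-1}$. Each exact step contracts in $L^2(\nu)$ by the factor $1-(1+2\kappa^3)^{-1}$. A gradient requires a forward and a backward sweep through the sorted times, and hence $O(N)$ propagations. Theorem III.1 applies to each, since restricting or reversing a schedule gives another schedule.

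Perform every propagation with fresh randomness and relative tolerance $\delta_2/N$, where $\delta_2\le1$. By (2), the gradient error is at most $\kappa^{O(1)}\delta_2(1+\|u\|_{L^2(\nu)})$. Take $\delta_1$ and $\delta_2$ to be sufficiently high fixed powers of $\delta/\kappa$. After $\kappa^{O(1)}\log(1/\delta)$ steps, final sweeps through the same times and $\bar t$ give $V$, $z^*(\bar t)$ and $u^*(\bar t)$ with total error at most $\delta/6$.

There are $(\kappa/\delta)^{O(1)}$ calls to Theorem III.1, whose total failure probability can be made at most $0.05$. Repeat and select an output as in the preceding proof. This gives total error at most $\delta/2$ with probability at least $1-\alpha$. If $\tilde V$ is the estimate of the value, set $\chi_l=\tilde V-\delta/2$ and $\chi_u=\tilde V+\delta/2$. ∎

## VI. Reduced Network Construction

This section proves Lemma IV.3. Write $\operatorname{Sc}(S,T)$ for the Schur complement of $S$ onto the coordinates $T$. Matrices on subsets of nodes are extended by zero. We use two published results.

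- *Spectral sparsification* [19], [20]. Given a Laplacian $K$ with $n'$ nodes and $m'$ links, one can compute a Laplacian between $(1-\zeta)K$ and $(1+\zeta)K$ with $n'(\zeta^{-1}\log(n'/\alpha))^{O(1)}$ links. The failure probability is at most $\alpha$, and the cost is $(m'+n')(\zeta^{-1}\log((m'+n')/\alpha))^{O(1)}$.
- *A consequence of Lieb's theorem* [21]. For a fixed symmetric $Z$ and a random symmetric $X$,
$$\mathbb E\operatorname{tr}e^{Z+X}\le\operatorname{tr}e^{Z+\log\mathbb Ee^X}. \tag{21}$$

### A. Elimination with an exact diagonal

The following lemma adapts [13]. The diagonal part is updated without sampling, so the error is relative to the Laplacian part alone.

**Lemma VI.1.** *Let $S=D+K$, with $D$ positive diagonal and $K$ a Laplacian with $n'\le M$ nodes and $m'\le\Gamma^{O(1)}$ links. Let $T$ be a set of nodes and $0<\zeta\le\frac14$. In $(m'+n')(\mathfrak p/\zeta)^{O(1)}$ expected operations, one can compute a positive diagonal $\tilde D$ and a Laplacian $\tilde K$ on $T$ with $|T|(\mathfrak p/\zeta)^{O(1)}$ links. Except with probability $\Gamma^{-c'}$, for any prescribed constant $c'$, there is a symmetric $\Delta$ such that*

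$$\tilde D+\tilde K=\operatorname{Sc}(S+\Delta,T),\qquad-\zeta K\preceq\Delta\preceq\zeta K,\qquad\tilde K\preceq(1+\zeta)K .$$

*For $T=\emptyset$, the procedure gives a triangular factorisation of $S+\Delta$.*

*Proof.* Put $\tau=C\zeta^{-1}\log\Gamma$ and $\rho=\lceil8\tau^2(1+\log n')\rceil$. Split every link into $\rho$ equal parallel links. For each link, the product of its weight and the effective resistance in $K$ between its ends is now at most $1/\rho$.

Eliminate the nodes outside $T$ in uniformly random order. Suppose the next node $v$ has diagonal entry $D_v$ and links of weights $w_i$ to nodes $v_i$. Let $w=\sum w_i$, and let $K_v$ be the Laplacian of these links. Exact elimination removes $K_v$ and adds $w_iD_v/(w+D_v)$ to the diagonal at $v_i$. It also adds a Laplacian $K'_v\preceq K_v$, with weight $w_iw_l/(w+D_v)$ for each pair $\{i,l\}$.

Make the diagonal update exactly. In place of $K_v'$, choose for each $i$ an independent index $l$ with probability $w_l/w$. Join $v_i$ to $v_l$ with weight

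$$\frac w{w+D_v}\cdot\frac{w_iw_l}{w_i+w_l},$$

discarding loops. The sampled Laplacians $Y_i$ satisfy $\sum_i\mathbb EY_i=K_v'$, and the number of links does not increase. By the triangle inequality for effective resistance in $K$, the new links retain the bound $1/\rho$.

Let $\Delta$ be the sum of all increments $Y_i-\mathbb EY_i$ so far. Each increment is supported on nodes not yet eliminated. The procedure is therefore exact elimination for $S+\Delta$. Since $K'_v\preceq K_v$, the current Laplacian is at most $K+\Delta$.

Normalise matrices by multiplying on both sides by $K^{-1/2}$ on the range of $K$. Stop if $\|\Delta\|>\zeta/3$. Before stopping, the current Laplacian has norm at most $2$, and $0\preceq Y_i\preceq I/\rho$.

For $\|X\|\le1$ we have $e^X\preceq I+X+X^2$. Also $\sum_i\mathbb E(Y_i-\mathbb EY_i)^2\preceq K_v/\rho$. Repeated use of (21) shows that, conditional on $v$, the expected next value of $\operatorname{tr}e^{\pm\tau\Delta}$ is at most

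$$\operatorname{tr}\exp\big(\pm\tau\Delta+\tau^2K_v/\rho\big).$$

If $n''$ nodes remain to be eliminated, then $\mathbb E_vK_v\preceq4I/n''$. Apply (21) again, using $e^X\preceq I+2X$ for $0\preceq X\preceq I$. The expected trace grows by a factor at most $\exp(8\tau^2/(\rho n''))$.

At the end of the stopped process, $\mathbb E\operatorname{tr}e^{\pm\tau\Delta}\le en'$. The probability of stopping is thus at most $2en'e^{-\tau\zeta/3}$. The expected degree at each step is at most $2\rho m'/n''$, which gives the cost bound.

Finally, sparsify the remaining Laplacian with accuracy $\zeta/3$, and include this change in $\Delta$. ∎

Fix a real frequency $\omega>0$ and return to unscaled time. Start at the root with $S_W=(\omega+1)I$. For each live child $W_i$, apply Lemma VI.1 to $S_W+E_W$, with $T=T_{W_i}$ and accuracy $\zeta/(2d)$.

Schur complements compose, and they commute with additions supported on the retained nodes. At depth $j$, induction bounds the Laplacian part of $S_W$ by $(1+\zeta/(2d))^jA_W\preceq2A_W$. Summing the errors along the path from the root gives

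$$(S_W+E_W)^{-1}=\big[(\omega I+L_W+\Delta_W)^{-1}\big]_{T_W\times T_W},\qquad-\zeta A_W\preceq\Delta_W\preceq\zeta A_W. \tag{22}$$

To apply the left side, use Lemma VI.1 with $T=\emptyset$ and accuracy $\frac14$ as a preconditioner. A fixed number $O(\log\Gamma)$ of Richardson steps gives a linear map with negligible error. By (5), all this costs $M(\mathfrak p/\zeta)^{O(1)}$ expected operations per frequency.

### B. From real frequencies to the time domain

In orthonormal Legendre bases, each block of $G_{il}$ has the form $\mu(L)$, where

$$\mu(\lambda)=\int_0^1\vartheta(t)e^{-\lambda t}dt,\qquad\vartheta(t)=\int\varphi_1(s)\varphi_2(s-t)\,ds .$$

Here $\varphi_1,\varphi_2$ are basis polynomials extended by zero. The function $\vartheta$ is continuous and piecewise polynomial with $O(1)$ pieces. It satisfies $|\vartheta|\le1$ and $\vartheta(1)=0$, and its first two derivatives are bounded by $\mathfrak p$ on each piece. A direct estimate and two integrations by parts give, for $\operatorname{Re}\lambda\ge0$,

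$$|\mu(\lambda)-\mu(0)|\le|\lambda|,\qquad|\mu(\lambda)-\vartheta(0)/\lambda|\le\mathfrak p|\lambda|^{-2}. \tag{23}$$

By (6), the spectrum of $L$ lies in $[2^{-a},2^a]$ for an integer $a=O(\log\Gamma)$.

**Lemma VI.2.** *For each integer $h\ge1$ there is a set $\Sigma$ of $O(ah)$ positive numbers, independent of $\mu$, and there are explicit real coefficients $c_\sigma$ such that, on $[2^{-a},2^a]$,*

$$\Big|\mu(\lambda)-\sum_{\sigma\in\Sigma}\frac{c_\sigma}{\lambda+\sigma}\Big|\le\mathfrak p\,3^{-h}\frac\lambda{(1+\lambda)^3},\qquad\sum_{\sigma\in\Sigma}|c_\sigma|\frac{(1+\sigma)^3}{\sigma^2}\le\mathfrak p\,2^{O(h)} .$$

*Proof.* Choose $\mu_0=c_1'/(\lambda+1)+c_2'/(\lambda+2)$ with $\mu_0(0)=\mu(0)$ and $c_1'+c_2'=\vartheta(0)$. By (23),

$$F(\lambda)=\big(\mu(\lambda)-\mu_0(\lambda)\big)\frac{(\lambda+1)^2(\lambda+2)}\lambda$$

is holomorphic and bounded by $\mathfrak p$ on the closed right half-plane. Following [14], put

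$$\sigma_i=2^{(i+1/2)/h}\quad(|i|\le(a+1)h),\qquad B(\lambda)=\prod_i\frac{\lambda-\sigma_i}{\lambda+\sigma_i},$$

and let $\Sigma=\{1,2\}\cup\{\sigma_i\}$. On the imaginary axis $|B|=1$. For $\lambda\in[2^{-a},2^a]$, at least $h$ of the $\sigma_i$ lie in $[\lambda,2\lambda]$, so $|B(\lambda)|\le3^{-h}$.

Integrate

$$\frac{F(x)(\lambda+1)}{B(x)(x-\lambda)(x+1)}$$

over the imaginary axis and close the contour to the right. The integral has modulus at most $\mathfrak p(1+|\log\lambda|)$. Multiply the residue identity by $B(\lambda)\lambda/((\lambda+1)^2(\lambda+2))$. This gives the first estimate for

$$\tilde\mu(\lambda)=\mu_0(\lambda)+\frac{\lambda B(\lambda)}{(\lambda+1)(\lambda+2)}\sum_i\frac{F(\sigma_i)}{B'(\sigma_i)(\sigma_i+1)(\lambda-\sigma_i)} .$$

This function vanishes at infinity and has only simple poles, all in $-\Sigma$. Let $c_\sigma$ be its residues.

Since $\Sigma\subset2^{\mathbb Z/(2h)}$ and $\log\coth$ is decreasing and integrable on $(0,\infty)$, every $\sigma\in\Sigma$ satisfies

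$$\prod_{\sigma_i\ne\sigma}\Big|\frac{\sigma+\sigma_i}{\sigma-\sigma_i}\Big|\le\prod_{l\ge1}\coth^2\frac{l\log2}{4h}\le2^{O(h)} .$$

Thus $1/|B'(\sigma_i)|$ and the modulus of the residue of $B$ at $-\sigma_i$ are at most $2^{O(h)}\sigma_i$. Likewise $|B(-1)|,|B(-2)|\le2^{O(h)}$. In addition,

$$\frac{\sigma_i}{(\sigma_i+1)(\sigma_i+\sigma)}\le\frac1{1+\sigma},\qquad|\sigma_i-1||\sigma_i-2|\ge\frac{(1+\sigma_i)^2}{Ch^2}.$$

It follows that $|c_\sigma|\le\mathfrak p\,2^{O(h)}\sigma^2(1+\sigma)^{-3}$. Summation proves the second estimate. ∎

*Proof of Lemma IV.3.* Construct (22) for all frequencies $\omega=\sigma/\ell_j$, with $\sigma\in\Sigma$ and $0\le j\le d$. In each rescaled window, replace $\mu(L)$ by

$$\sum_{\sigma\in\Sigma}c_\sigma(\sigma I+L+\Delta_\sigma)^{-1},\qquad\Delta_\sigma=A^{1/2}X_\sigma A^{1/2},\quad\|X_\sigma\|\le\zeta .$$

With $R_\sigma=(\sigma I+L)^{-1}$, the change in the resolvent is

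$$-R_\sigma A^{1/2}X_\sigma\big(I+A^{1/2}R_\sigma A^{1/2}X_\sigma\big)^{-1}A^{1/2}R_\sigma .$$

Since $\|A^{1/2}R_\sigma A^{1/2}\|\le1$, its pairing with $v,v'$ has modulus at most $2\zeta|A^{1/2}R_\sigma v||A^{1/2}R_\sigma v'|$.

We have $R_\sigma=R+(1-\sigma)RR_\sigma$ and $\|(I+L)^{1/2}R_\sigma\|\le(1+\sigma)^{1/2}/\sigma$. Hence

$$|A^{1/2}R_\sigma v|\le\frac{2(1+\sigma)^{3/2}}\sigma|v|_* .$$

By Lemma VI.2, each block has error at most $\mathfrak p(3^{-h}+\zeta2^{O(h)})|v|_*|v'|_*$. Summing over the Legendre coefficients costs another factor $\mathfrak p$.

Choose first $h=O(\log(\mathfrak p/\eta))$ and then $\zeta=(\eta/\mathfrak p)^{O(1)}$ to obtain (12). The negligible Richardson errors, extended by zero outside $T_W$, are absorbed using (6). There are $O(dah)$ frequencies and $O(dM)$ live windows. A union bound gives the stated probability, and (5) gives the stated cost. ∎

## VII. A Clustered Example

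We prove Theorem III.3 with a network that has one fixed fast cluster and two weak links at any time. The first correction in $\epsilon$ to its value encodes a triangle count.

Take a simple graph with $m$ edges, no isolated vertices and Laplacian $L_0$. Put $\mu=m^{-5}$ and $\epsilon=m^{-13}$. Give its edges weight $\mu$, and join a new hub to every vertex with weight one. Let $K$ be the resulting Laplacian. Its non-zero eigenvalues are at least one, and for each original edge,

$$\beta_e^TK^+\beta_e=\beta_e^T(I+\mu L_0)^{-1}\beta_e .$$

The cluster has Laplacian $K/\epsilon$ and initial state zero. Add two nodes with states $z_\pm$ and initial values $\pm1$. Divide $[0,1]$ into $m$ equal slots, one for each original edge $e=\{i,j\}$. During that slot, join $+$ to $i$ and $-$ to $j$ with unit weights.

Put $y=(z_+-z_-)/2$. Take $b=0$, $Q=0$ and terminal cost $y(1)^2$. Then $\|\pi\|=1$ and $V=y(1)^2$.

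Write the cluster state as $x=\bar x\mathbf 1+x_\perp$. All states are bounded by (2), so the spectral gap gives $|x_\perp|=O(\epsilon)$. Put $\bar z=(z_++z_-)/2$. Conservation of the sum of the states shows that $\bar x$ is a negative multiple of $\bar z$, with $|\bar x|\le|\bar z|$. Since $\dot{\bar z}=-\bar z+\bar x+O(\epsilon)$, both are $O(\epsilon)$.

During the slot of $e$, therefore,

$$\dot x_\perp=-\epsilon^{-1}Kx_\perp+y\beta_e+O(\epsilon),\qquad\dot y=-y+\tfrac12\beta_e^Tx_\perp .$$

If the slot starts at $t'$, variation of constants gives

$$x_\perp(t)=\epsilon y(t)K^+\beta_e+O\big(\epsilon^2+\epsilon e^{-(t-t')/\epsilon}\big).$$

All implied constants are absolute. Substituting and integrating over the slots yields

$$V=e^{-2}\Big(1+\frac\epsilon mS\Big)+O(m\epsilon^2),\qquad S=\operatorname{tr}\big(L_0(I+\mu L_0)^{-1}\big).$$

Bounds (1) with $\delta=m^{-25}$ thus determine $S$ to within $O(m^{-11})$. Since $\operatorname{tr}L_0=2m$,

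$$S=\operatorname{tr}L_0-\mu\operatorname{tr}L_0^2+\mu^2\operatorname{tr}L_0^3+O(\mu^3m^4).$$

If the graph has degrees $d_i$ and $N_\triangle$ triangles, then

$$\operatorname{tr}L_0^2=\sum_id_i^2+2m,\qquad\operatorname{tr}L_0^3=\sum_i(d_i^3+3d_i^2)-6N_\triangle .$$

We recover $N_\triangle$ with error $O(1/m)$, and rounding gives it exactly for large $m$. ∎

## VIII. Conclusion

For undirected consensus networks with a known switching schedule and bounded, sparse cost and input matrices, the linear-quadratic value can be enclosed to any fixed additive accuracy in nearly linear time. Stiffness enters only through a logarithm. Duality reduces the control problem to a number of propagations independent of the network, and random pauses allow each propagation to be computed on reduced networks whose errors are controlled by the total dissipation.

Unlike the bounds in [1], ours hold with a prescribed probability rather than with certainty. The polynomial in $1/\delta$ has a large degree that we have not optimised, the cost is measured in real arithmetic, and the method has not been implemented. Directed networks, and input matrices of order $1/\epsilon$ at comparable cost, are not covered.
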